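# Logarithmic Differential Stability of Constrained Optimal Controls for the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Dirichlet heat equation with terminal tracking and a positive control cost. The control acts either through finitely many actuators, with values in a fixed ellipsoid, or on an open set, with a constant bound on its modulus. For data of class $C^2$ in a real parameter $\tau$, and with no assumption on the active set, the remainder in the first order expansion of the optimal control is $O(|\tau|\,|\log|\tau||^{-1/2})$ in $L^2$. Examples with $C^\infty$ data attain this order.

The term of this order is a layer at the final time, and we compute it. For distributed control its width is given by a distance function. For one actuator, the supremum of the width over all targets is given by a controllability time of the wave equation.

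## Résumé

Pour deux problèmes de contrôle de l'équation de la chaleur, à contraintes constantes et à données $C^2$ par rapport à un paramètre, on obtient une estimation logarithmique optimale du reste dans le développement au premier ordre du contrôle optimal. On calcule le terme correspondant.

## 1. Introduction

This paper determines how far the sensitivity analysis of parabolic control problems in Sokołowski [11] can be improved. Using the conical differentiability of projections [6,9], he obtained the expansion

$$u_\tau=u_0+\tau q+o(\tau),\qquad \tau\downarrow0, \tag{1.1}$$

for an abstract problem and for the heat equation with finitely many actuators [11, Example 5]. In Section 4 of [11] he proposed a method for computing a second right-derivative, which may be a distribution.

Later work extends (1.1) to semilinear parabolic equations [8] and to general variational inequalities [3]. In the abstract setting the remainder has no rate. Indeed, for $u_\tau=(g-\tau)^+$ with $g>0$ it equals $(\tau-g)^+$, and its norm divided by $\tau$ can tend to zero arbitrarily slowly.

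Rates for related linearization and regularization errors are usually derived from an assumed power bound on the measure of the nearly active set [4,13]. For boundary control of the one-dimensional heat equation, Tröltzsch and Wachsmuth [12] use analyticity in time instead. They obtain finitely many switching points when the adjoint state avoids the switching value at the final time. We know of no earlier rate in (1.1) for the problems below that is free of such conditions.

We show that, for data of class $C^2$ in $\tau$, the remainder is always $O(\tau|\log\tau|^{-1/2})$, and that this is optimal. In particular, Example 5 of [11] has an instance with $C^\infty$ data in which the second right-derivative does not exist even as a distribution.

The tools are classical. Proposition 1 is a version, for level sets, of the Ahlfors–Heins theorem [2]. We pass from heat to waves by Kannai's formula [7]; Miller [10] used a related transformation to bound the cost of fast heat controls by wave control times. Theorem 3 is an almost everywhere form of Varadhan's formula [14] for data without a sign. Its moment argument is of a kind familiar from the theory of spherical means, cf. [1].

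Section 2 contains the facts needed from function theory.

Section 3 proves the upper bound, together with a modulus of continuity for the derivative.

Section 4 computes the second term of the expansion.

Section 5 identifies its width and gives the examples.

## 2. Level Sets of Analytic Functions in a Half-Plane

Fix $T>0$. Let $F$ be holomorphic for $\operatorname{Re}s>0$, with

$$|F(s)+1|\le M(\operatorname{Re}s)^{-k} \tag{2.1}$$

for a positive integer $k$. For $0<\varepsilon<1$ we denote

$$\Lambda=\log\frac1\varepsilon,\qquad E(\varepsilon)=\{s\in(0,T):|F(s)|\le\varepsilon\},\qquad \sigma=\liminf_{s\downarrow0}\,s\log\frac1{|F(s)|}. \tag{2.2}$$

**Proposition 1**

There is $C=C(M,k,T)$ such that $0\le\sigma\le C$ and $|E(\varepsilon)|\le C/\Lambda$. Furthermore, the symmetric difference of $E(\varepsilon)$ and $(0,\sigma/\Lambda)$ has measure $o(1/\Lambda)$ as $\varepsilon\downarrow0$.

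*Proof:*

Choose $S\ge T$ with $MS^{-k}\le1/2$. In the disc $|s-S|<S$ we have $|s|^2<2S\operatorname{Re}s$. Hence, for some $c=c(M,k,T)>0$, the function $f=cs^{2k}F$ satisfies $|f|\le1$ there. Also $|f(S)|\ge cS^{2k}/2$.

The substitution $\xi=s/(2S-s)$ maps the disc onto the right half-plane and $(0,S)$ onto $(0,1)$. Put $v(\xi)=-\log|f(s)|$, so that $v(1)\le C$. The canonical factorization of bounded analytic functions [5, Chapter 11] gives, for $\xi>0$,

$$v(\xi)=c_0\xi+\int_{\mathbb R}\frac{\xi\,d\mu(y)}{\xi^2+y^2}+\sum_j\gamma_j(\xi),\qquad 
\gamma_j(\xi)=\frac12\log\Big(1+\frac{4\xi\operatorname{Re}\zeta_j}{|\xi-\zeta_j|^2}\Big).$$

Here $c_0\ge0$, $\mu$ is a nonnegative measure, and the $\zeta_j$ are the zeros. Let $m_j=\operatorname{Re}\zeta_j/|1+\zeta_j|^2$. Since $\gamma_j(1)=-\frac12\log(1-4m_j)\ge2m_j$, we have $\sum m_j\le v(1)/2$.

For $0<\xi<1$, let $g_0(\xi)$ be the sum of those $\gamma_j(\xi)$ for which $|\xi-\zeta_j|<\xi/2$. This condition implies $\xi<2\operatorname{Re}\zeta_j$ and $|1+\zeta_j|<5/2$, hence $\operatorname{Re}\zeta_j\le7m_j$. Replacing $\zeta_j$ by its real part increases $\gamma_j$. Therefore

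$$\int_0^1g_0\,d\xi\le\sum_j7m_j\int_0^2\log\frac{1+t}{|1-t|}\,dt\le C.$$

For the other indices $|1+\zeta_j|\le2+|\xi-\zeta_j|\le5|\xi-\zeta_j|/\xi$, so $\xi\gamma_j(\xi)\le50m_j$. Moreover $\xi\gamma_j(\xi)\to0$ as $\xi\downarrow0$ for each $j$, and $\xi^2/(\xi^2+y^2)\le1/(1+y^2)$. It follows that $0\le\xi(v-g_0)\le25v(1)$. By dominated convergence, $\xi(v-g_0)\to\mu(\{0\})$.

Returning to the variable $s$, we obtain

$$\log\frac1{|F(s)|}=\frac{h(s)}s+g(s),\qquad 0\le h\le C,\qquad \|g\|_{L^1(0,T)}\le C, \tag{2.3}$$

where $h(0+)$ exists and $g(s)\ge\log(cs^{2k})$. This lower bound and the integrability of $g$ give $\liminf_{s\downarrow0}sg(s)=0$. Thus $h(0+)=\sigma$. The bound on $|E(\varepsilon)|$ follows from (2.3) and Chebyshev's inequality.

Finally, fix $\theta\in(0,1)$. The set $\{|g|>\theta\Lambda\}$ has measure $o(1/\Lambda)$. Outside it,

$$s\le\frac{h(s)}{(1+\theta)\Lambda}\quad\Longrightarrow\quad s\in E(\varepsilon)\quad\Longrightarrow\quad s\le\frac{h(s)}{(1-\theta)\Lambda}.$$

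Only $s=O(1/\Lambda)$ is involved, and there $h=\sigma+o(1)$. Let $\varepsilon\downarrow0$ and then $\theta\downarrow0$.

q.e.d.

**Remark 1**

For fixed real $m$ and small $\varepsilon$, the conclusions also hold for $E(\varepsilon\Lambda^m)$, because $|\log(\varepsilon\Lambda^m)|/\Lambda\to1$.

We also need a classical property of the Laplace transform.

**Proposition 2**

Suppose that $\int_0^\infty e^{-r^2}|m(r)|\,dr<\infty$. Let $\rho\in[0,\infty]$ be maximal such that $m=0$ a.e. on $(0,\rho)$. Then

$$\liminf_{s\downarrow0}\Big(-s\log\Big|\int_0^\infty e^{-r^2/4s}m(r)\,dr\Big|\Big)=\frac{\rho^2}4.$$

*Proof:*

The integral over $(a,\infty)$ is $O(e^{-a^2/4s})$, which gives the inequality $\ge$.

Let $a>0$ be such that $a^2/4$ is smaller than the lower limit. The entire function $\Phi(\zeta)=\int_0^ae^{\zeta(a^2-r^2)}m(r)\,dr$ has exponential type. It is bounded on the positive axis and for $\operatorname{Re}\zeta\le0$. By the Phragmén–Lindelöf principle in the two remaining quadrants, it is bounded. Hence $\Phi\equiv\Phi(-\infty)=0$, and $m=0$ a.e. on $(0,a)$.

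q.e.d.

## 3. Logarithmic Stability of the Derivative

Let $\Omega\subset\mathbb R^n$ be a bounded connected domain with smooth boundary. Let $\alpha>0$ and $\tau\in[-1,1]$. Controls belong to $H=L^2((0,T)\times X;\mathbb R^N)$, with $X$ specified below. Unmarked norms and scalar products are those of $L^2(\Omega)$.

*State equation:*

$$\partial_ty-\Delta y=B_\tau u(t)\ \text{ in }\Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(0)=0.$$

*Cost functional:*

$$J_\tau(u)=\tfrac12\|y(T)-z_\tau\|^2+\tfrac\alpha2\|u\|_H^2.$$

*Constraints:*

$$u(t,x)\in U=\{v\in\mathbb R^N:\varphi(v)\le0\}\ \text{ a.e.},\qquad \varphi(v)=\tfrac12\sum_i a_iv_i^2-1,\quad a_i>0.$$

When $N=1$ we write $U=[-b,b]$. We treat two cases together.

**(I)** $X$ is a single point of mass one, and $B_\tau v=\sum_iv_i\psi_i(\tau)$. With a fixed target this is Example 5 of [11].

**(II)** $N=1$, $X\subset\Omega$ is open and nonempty, and $B_\tau=B$ is extension by zero.

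Our only assumption on the data is:

**(H)** $\tau\mapsto z_\tau$ and, in case (I), $\tau\mapsto\psi_i(\tau)$ are of class $C^2$ with values in $L^2(\Omega)$.

From now on controls are written as functions of $s=T-t$. Let $A=-\Delta$ with Dirichlet conditions. Then $y(T)=L_\tau u$, where

$$L_\tau u=\int_0^Te^{-sA}B_\tau u(s)\,ds,\qquad (L_\tau^*p)(s)=B_\tau^*e^{-sA}p.$$

Let $P$ be the projection onto $U$, applied pointwise. The unique optimal control is characterized by

$$u_\tau=P(\eta_\tau),\qquad \eta_\tau=L_\tau^*p_\tau,\qquad \alpha p_\tau+L_\tau u_\tau=z_\tau. \tag{3.1}$$

In particular, any $p\in L^2(\Omega)$ occurs as $p_0$, for the target

$$z_0=\alpha p+L_0P(L_0^*p). \tag{3.2}$$

We use the norms $\|v\|_{[j]}=\big(\int_X\|v(\cdot,x)\|_{L^j(0,T)}^2\,dx\big)^{1/2}$, $j=1,2,\infty$, so that $\|\cdot\|_{[2]}=\|\cdot\|_H$. We have

$$\|L_\tau^*p\|_{[\infty]}\le C\|p\|,\qquad \|L_\tau v\|\le C\|v\|_{[1]}. \tag{3.3}$$

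The two bounds are dual, and the first is immediate in case (I). In case (II) it follows from the Hardy–Littlewood maximal theorem, since $|e^{-sA}p|\le\Gamma_s*|p|$, where $\Gamma_s$ is the heat kernel of $\mathbb R^n$. By (3.3) and the density of finite sums of eigenfunctions, $(L_\tau^*p)(\cdot,x)$ is continuous on $[0,T]$ for a.e. $x$, with value $(B_\tau^*p)(x)$ at $s=0$.

This function is also holomorphic for $\operatorname{Re}s>0$, and

$$|(L_\tau^*p)(s,x)|\le C(\operatorname{Re}s)^{-n}\|p\|. \tag{3.4}$$

Indeed, $e^{-itA}$ is unitary, $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-n/4}$, and the semigroup decays exponentially. The $\tau$-derivatives of $L_\tau$ up to order two have the same properties. Derivatives in $\tau$ are denoted by a dot.

By (3.4), the functions

$$F_\tau(s,x)=\varphi(\eta_\tau(s,x))$$

satisfy (2.1) with $k=2n$, uniformly in $\tau$ and $x$. In particular they do not vanish identically in $s$, so $\eta_\tau\notin\partial U$ almost everywhere.

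The mapping $P$ is nonexpansive and is the gradient of a convex function. It is the identity in $U$. Outside $U$ it is smooth up to $\partial U$, where its Jacobian is $I-\nu\nu^T$, with $\nu$ the outer unit normal. Thus $D_\tau=DP(\eta_\tau)$ is defined a.e., is symmetric, and satisfies $0\le D_\tau\le I$. We define

$$\begin{aligned}
G_\tau&=\alpha I+L_\tau D_\tau L_\tau^*\ \ge\ \alpha I,\\
\dot p_\tau&=G_\tau^{-1}\big(\dot z_\tau-\dot L_\tau u_\tau-L_\tau D_\tau\dot L_\tau^*p_\tau\big),\\
\dot\eta_\tau&=L_\tau^*\dot p_\tau+\dot L_\tau^*p_\tau,\qquad q_\tau=D_\tau\dot\eta_\tau .
\end{aligned} \tag{3.5}$$

**Theorem 1**

Assume (H), in case (I) or (II). Then $u_\tau\in H$ and $p_\tau\in L^2(\Omega)$ are continuously differentiable in $\tau$, with derivatives $q_\tau$ and $\dot p_\tau$. For $0<\varepsilon=|\tau-\tau'|\le1/2$ and $\Lambda=\log(1/\varepsilon)$,

$$\|q_\tau-q_{\tau'}\|_H\le C\Lambda^{-1/2},\qquad \|\dot p_\tau-\dot p_{\tau'}\|\le C\Lambda^{-1},$$

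$$\|u_\tau-u_{\tau'}-(\tau-\tau')q_{\tau'}\|_H\le C\varepsilon\Lambda^{-1/2}. \tag{3.6}$$

*Proof:*

It suffices to treat small $\varepsilon$. We take $\tau'=0$ and omit the index $0$; no constant depends on this choice.

Strong convexity gives $\alpha\|u_\tau-u\|_H\le\|\nabla J_\tau(u)-\nabla J_0(u)\|_H\le C\varepsilon$. Hence $\|p_\tau-p\|\le C\varepsilon$, and

$$\|\eta_\tau-\eta\|_{[\infty]}\le C\varepsilon,\qquad |\eta_\tau|\le Cs^{-n},\qquad |\eta_\tau-\eta|\le C\varepsilon s^{-n}.$$

Denote

$$Z(x)=(0,\Lambda^{-2})\cup\{s\in(0,T):|F(s,x)|\le\varepsilon\Lambda^{4n+1}\},$$

$$Q_\tau=P(\eta_\tau)-P(\eta)-D(\eta_\tau-\eta).$$

By Remark 1, $|Z(x)|\le C/\Lambda$ uniformly in $x$.

For $s\notin Z(x)$, the function $\varphi$ varies by at most $C\varepsilon\Lambda^{4n}$ on the segment from $\eta$ to $\eta_\tau$. This segment therefore misses $\partial U$, and

$$|D_\tau-D|\le C\varepsilon,\qquad |Q_\tau|\le C\varepsilon^2\qquad\text{outside }Z. \tag{3.7}$$

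In case (I) this holds because the segments have length $O(\varepsilon)$ and lie in a fixed bounded set. In case (II) both left-hand sides are zero.

On $Z$ we use $|D_\tau-D|\le2$ and $|Q_\tau|\le2|\eta_\tau-\eta|$. Thus, for $j=1,2$,

$$\|(D_\tau-D)v\|_{[j]}\le C\Lambda^{-1/j}\|v\|_{[\infty]},\qquad \|Q_\tau\|_{[j]}\le C\varepsilon\Lambda^{-1/j}. \tag{3.8}$$

Put

$$R_\tau=u_\tau-u-\tau q,\qquad \pi_\tau=p_\tau-p-\tau\dot p.$$

From (3.1) and (3.5) we obtain, with errors measured in $\|\cdot\|_{[\infty]}$,

$$\eta_\tau-\eta-\tau\dot\eta=L^*\pi_\tau+O(\varepsilon^2),\qquad R_\tau=Q_\tau+DL^*\pi_\tau+O(\varepsilon^2). \tag{3.9}$$

The same equations give $\alpha\pi_\tau+LR_\tau=O(\varepsilon^2)$. Consequently

$$\pi_\tau=-G^{-1}LQ_\tau+O(\varepsilon^2). \tag{3.10}$$

By (3.3) and (3.8), $\|\pi_\tau\|\le C\varepsilon/\Lambda$. Now (3.9) gives (3.6), and differentiability follows.

Finally, (3.3) and (3.8) with $j=1$ show that $G_\tau$, and the expression in parentheses in (3.5), differ from their values at $0$ by $O(1/\Lambda)$. Hence $\|\dot p_\tau-\dot p\|+\|\dot\eta_\tau-\dot\eta\|_{[\infty]}\le C/\Lambda$. The bound on $q_\tau-q$ follows from (3.8) with $j=2$.

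q.e.d.

## 4. The Second Term of the Expansion

We continue to omit the index $0$, and write $\varepsilon=|\tau|$, $\Lambda=\log(1/|\tau|)$. Let $\sigma(x)$ be the number (2.2) for $F(\cdot,x)$. It is a bounded function of $x$.

For a.e. $x$ with $\sigma(x)>0$ we have $\eta(0,x)\in\partial U$. Let $\nu(x)$ be the outer unit normal at this point, and put

$$\beta(x)=\nu(x)\cdot\dot\eta(0,x).$$

Where $\sigma(x)=0$ we put $\nu(x)=0$ and $\beta(x)=0$. The terminal layer is defined by

$$\chi_\tau(s,x)=\begin{cases}-|\tau\beta(x)|\,\nu(x)&\text{if }s<\sigma(x)/\Lambda\ \text{ and }\ \tau\beta(x)F(s,x)<0,\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Theorem 2**

Assume (H), in case (I) or (II). As $\tau\to0$,

$$u_\tau=u+\tau q+\chi_\tau+o(|\tau|\Lambda^{-1/2})\quad\text{in }H, \tag{4.1}$$

$$p_\tau=p+\tau\dot p-G^{-1}L\chi_\tau+o(|\tau|\Lambda^{-1})\quad\text{in }L^2(\Omega). \tag{4.2}$$

In particular, the following limits exist:

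$$\lim_{\tau\to0}\frac{\Lambda}{\tau^2}\big(\|R_\tau\|_H^2+\|R_{-\tau}\|_H^2\big)=\int_X\sigma\beta^2\,dx, \tag{4.3}$$

$$\lim_{\tau\to0}\frac{\Lambda}{|\tau|}\big(p_\tau+p_{-\tau}-2p\big)=G^{-1}B(\sigma|\beta|\nu)\quad\text{in }L^2(\Omega). \tag{4.4}$$

*Proof:*

In view of (3.9) and (3.10), both expansions follow from

$$\|Q_\tau-\chi_\tau\|_{[j]}=o(\varepsilon\Lambda^{-1/j}),\qquad j=1,2. \tag{4.5}$$

Let $\tilde Q_\tau=\mathbf 1_Z\,[P(\eta+\tau\dot\eta)-P(\eta)-\tau D\dot\eta]$. By (3.7), (3.9) and the bound on $\pi_\tau$,

$$\|Q_\tau-\tilde Q_\tau\|_{[j]}\le C\varepsilon\Lambda^{-1-1/j}.$$

Furthermore,

$$\varepsilon^{-1}\Lambda^{1/j}\,\|(\tilde Q_\tau-\chi_\tau)(\cdot,x)\|_{L^j(0,T)}\le C\sup_s|\dot\eta(s,x)|,$$

and the right-hand side belongs to $L^2(X)$. By dominated convergence, it suffices to show that the left-hand side tends to zero for a.e. $x$.

Fix $x$ such that $\eta$ and $\dot\eta$ are continuous on $[0,T]$, and let

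$$Z'=\{s<\sigma/\Lambda:\ 0<|F(s)|\le\varepsilon/\Lambda\}\subset Z.$$

By Proposition 1 and Remark 1, the set $(Z\cup(0,\sigma/\Lambda))\setminus Z'$ has measure $o(1/\Lambda)$. Both functions are $O(\varepsilon)$, so this set is negligible. It remains to prove, when $\sigma>0$, that $\tilde Q_\tau-\chi_\tau=o(\varepsilon)$ uniformly on $Z'$.

On $Z'$ we have $\eta(s)\to\eta(0)$ and $\dot\eta(s)\to\dot\eta(0)$ uniformly. The limits of $DP$ at $\eta(0)$ are $I$ from inside and $I-\nu\nu^T$ from outside. Integrating $DP$ along the segment gives

$$\tilde Q_\tau=-\tau\beta\nu\int_0^1\big(\mathbf 1_{\{\varphi(\eta+\theta\tau\dot\eta)>0\}}-\mathbf 1_{\{F>0\}}\big)\,d\theta+o(\varepsilon).$$

This settles the case $\beta=0$. If $\beta\ne0$, we use $|F|\le\varepsilon/\Lambda$ to write

$$\varphi(\eta+\theta\tau\dot\eta)=\theta\tau\beta\,|\nabla\varphi(\eta(0))|+o(\varepsilon),$$

uniformly in $\theta$. The integral is then $\mathbf 1_{\{\tau\beta>0\}}-\mathbf 1_{\{F>0\}}+o(1)$. For each of the four combinations of signs this gives $\tilde Q_\tau=\chi_\tau+o(\varepsilon)$, and (4.5) is proved.

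The functions $\chi_\tau$ and $\chi_{-\tau}$ are never both nonzero, and their sum is $-|\tau\beta|\nu\mathbf 1_{\{s<\sigma/\Lambda\}}$ a.e. This gives (4.3). The substitution $s=t/\Lambda$ gives

$$-\frac\Lambda{|\tau|}L(\chi_\tau+\chi_{-\tau})=\int_0^{\sup\sigma}e^{-tA/\Lambda}B\big(|\beta|\nu\mathbf 1_{\{t<\sigma\}}\big)\,dt\ \longrightarrow\ B(\sigma|\beta|\nu),$$

and (4.4) follows.

q.e.d.

**Remark 2**

If $\int_X\sigma\beta^2>0$, then after replacing $\tau$ by $-\tau$ if necessary, $\limsup_{\tau\downarrow0}\Lambda^{1/2}\|R_\tau\|_H/\tau>0$. The order in (3.6) is then attained. This is a worst-case phenomenon, since it requires exponentially flat contact of $\eta$ with $\partial U$ at the final time.

## 5. Width of the Terminal Layer

We compute $\sigma$ from Kannai's formula

$$e^{-sA}=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-r^2/4s}\cos(r\sqrt A)\,dr, \tag{5.1}$$

which holds for every nonnegative self-adjoint operator by the spectral theorem. We also use the fact that waves propagate with speed at most one.

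### Distributed Control

Let $d_\pm(x)$ be the largest radius of an open ball centred at $x$ and contained in $\Omega$ on which $p=\pm b$ a.e. It is zero if there is no such ball. Put $d=\max(d_+,d_-)$.

**Theorem 3**

Assume (H) in case (II). Then $\sigma=d^2/4$ a.e. in $X$. Consequently

$$\lim_{\tau\to0}\frac{\Lambda}{\tau^2}\big(\|R_\tau\|_H^2+\|R_{-\tau}\|_H^2\big)=\frac14\int_Xd(x)^2\,\dot p(x)^2\,dx.$$

*Proof:*

Let $W(r,\cdot)=\cos(r\sqrt A)p$. Let $t_\pm(x)$ be maximal such that $W(\cdot,x)=\pm b$ a.e. on $(0,t_\pm(x))$. For a.e. $x$, formula (5.1) holds pointwise for all small $s$, and Proposition 2 applies to $W(\cdot,x)\mp b$. At most one factor of $F=\frac{a_1}2(\eta-b)(\eta+b)$ tends to zero as $s\downarrow0$. Hence $\sigma=\frac14\max(t_+,t_-)^2$.

By symmetry it suffices to prove $t_+=d_+$ a.e. Finite propagation speed gives $t_+\ge d_+$ a.e. For the converse, fix a rational $\rho>0$ and a density point $x_0\in\Omega$ of $Y=\{t_+\ge\rho\}$. We show that $d_+(x_0)\ge\rho$.

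Convolve $W$ in $r$ with an even mollifier supported in $(-\delta,\delta)$, where $\delta<\rho$, and subtract $b$. The resulting function $V$ is smooth on $\mathbb R\times\overline\Omega$, is even in $r$, solves the wave equation, and equals $-b$ on $\partial\Omega$. For $|r|<\rho-\delta$ it vanishes a.e. on $Y$. Therefore

$$\partial_x^\kappa V(r,x_0)=0\qquad\text{for all multi-indices }\kappa\text{ and }|r|<\rho-\delta.$$

Indeed, a first nonzero Taylor term would make $V(r,\cdot)$ nonzero on a truncated open cone with vertex $x_0$, which is impossible at a density point.

Take $0<\rho'<\min\{\rho-\delta,\operatorname{dist}(x_0,\partial\Omega)\}$. Choose $g\in C_c^\infty(\mathbb R^n)$ equal to $V(0,\cdot)$ near the closed ball of radius $\rho'$ about $x_0$. The wave in $\mathbb R^n$ with data $(g,0)$ coincides with $V$ near $[0,\rho']\times\{x_0\}$. Formula (5.1) in $\mathbb R^n$ gives

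$$\partial^\kappa(\Gamma_s*g)(x_0)=O(e^{-\rho'^2/4s})\qquad\text{for every }\kappa.$$

Each $y^\kappa\Gamma_s(y)$ is a combination of derivatives of $\Gamma_s$ with coefficients polynomial in $s$. Thus

$$\int y^\kappa g(x_0-y)\,e^{-|y|^2/4s}\,dy=O(e^{-\rho'^2/4s}).$$

By Proposition 2 in polar coordinates, $g(x_0-\cdot)$ is orthogonal to all polynomials on each sphere $|y|=r<\rho'$. So it vanishes on these spheres.

Hence $V(0,\cdot)=0$ on the ball about $x_0$ of radius $\min\{\rho-\delta,\operatorname{dist}(x_0,\partial\Omega)\}$. Since $V=-b$ on $\partial\Omega$, this ball cannot touch the boundary, and its radius is $\rho-\delta$. As $\delta\downarrow0$ we have $V(0,\cdot)\to p-b$ in $L^2(\Omega)$. Thus $d_+(x_0)\ge\rho$.

The limit formula is (4.3), since $\beta=\pm\dot p$ where $\sigma>0$.

q.e.d.

### Finitely Many Actuators

In case (I), $\sigma$ and $\beta$ are numbers. Suppose that $\psi=(\psi_1(0),\dots,\psi_N(0))\ne0$. For $g\in L^2(\Omega)$ we denote $w_g(r)=B^*\cos(r\sqrt A)g$, and we put

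$$T_\psi=\sup\{\rho\ge0:\ \text{there is }g\text{ with }w_g=0\text{ on }[0,\rho)\text{ and }w_g\not\equiv0\}.$$

The condition $w_g=0$ on $[0,\rho)$ says that $g$ is orthogonal to all velocities reachable from rest, in time $\rho$, by the wave equation $Y''+AY=Bv$. So $T_\psi\in[0,\infty]$ is the time at which the closure of the reachable velocities stops growing.

**Theorem 4**

In case (I), let $\psi\ne0$.

(i) If all $\psi_i$ vanish on a ball of radius $\rho$ contained in $\Omega$, then $T_\psi\ge\rho$.

(ii) For every $\rho\in(0,T_\psi)$ there is a target $z_0$ with $\sigma\ge\rho^2/4$. With the actuators fixed, there is an affine perturbation of this target for which $\beta>0$.

(iii) If $N=1$, then
$$\sup_{z_0\in L^2(\Omega)}\sigma=\frac{T_\psi^2}4.$$

By Remark 2, the order in (3.6) is therefore optimal for every nonzero family of actuators vanishing on a common open set, whatever $\alpha$, $T$ and $U$ are.

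*Proof:*

(i) For some $i$ the function $e^{-A}\psi_i$ is nonzero, and it is real analytic in $\Omega$. Hence there is a smooth $g$, supported within distance $\delta$ of the centre of the ball, with $(g,e^{-A}\psi_i)\ne0$. By (5.1), $w_g\not\equiv0$. By finite propagation speed, $w_g=0$ on $[0,\rho-\delta)$. Let $\delta\downarrow0$.

(ii) Take $g$ with $w_g=0$ on $[0,\rho]$ and $w_g\not\equiv0$. In particular $B^*g=0$. There is a least $j\ge1$ with $B^*A^{-j}g\ne0$. Otherwise, by the Weierstrass theorem on the spectrum of $A^{-1}$, the operator $B^*$ would annihilate every eigenprojection of $g$, and $w_g$ would vanish identically.

For $i\ge1$ we have $w_{A^{-i}g}''=-w_{A^{1-i}g}$ and $w_{A^{-i}g}'(0)=0$. By induction, $w_{A^{-i}g}=0$ on $[0,\rho]$ for $i<j$, and $w_{A^{-j}g}$ is a nonzero constant there. Choose a multiple $p$ of $A^{-j}g$ for which this constant, $v_0$, lies on $\partial U$. Define $z_0$ by (3.2). By (5.1),

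$$|\eta(s)-v_0|\le Ce^{-\rho^2/4s},$$

so $\sigma\ge\rho^2/4$.

Since $(p,B\nu)=v_0\cdot\nu>0$, we have $B\nu\ne0$. For $z_\tau=z_0+\tau B\nu$, formula (3.5) gives $\beta=(G^{-1}B\nu,B\nu)>0$.

(iii) In view of (ii), only the upper bound is needed. Let $\sigma>0$ and $\rho=2\sqrt\sigma$. Then $\eta(0)=\pm b$, and (5.1) with Proposition 2 gives $w_p=\pm b$ on $[-\rho,\rho]$. For $g=(\cos(\delta\sqrt A)-I)p$,

$$w_g(r)=\tfrac12\big(w_p(r+\delta)+w_p(r-\delta)\big)-w_p(r)=0\qquad\text{on }[0,\rho-\delta].$$

Write $w_p(r)=\sum c_j\cos(r\sqrt{\lambda_j})$, an absolutely convergent sum over the distinct eigenvalues. Some $c_j$ is nonzero. The corresponding coefficient $c_j(\cos(\delta\sqrt{\lambda_j})-1)$ of $w_g$ is nonzero for small $\delta>0$. So $w_g\not\equiv0$, and $T_\psi\ge\rho$.

q.e.d.

We present three examples. In the first only the actuator depends on $\tau$, exactly as in [11].

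**Example 1**

Take case (I) with $N=1$. Let $\psi\in C_c^\infty(\Omega)$, with $\psi\ge0$ and $\int\psi=1$, and let $\alpha>2T\|\psi\|^2$. Choose $p\in C_c^\infty(\Omega)$ with $0\le p\le b$ and $p=b$ near $\operatorname{supp}\psi$. Denote by $d_0>0$ the distance from $\operatorname{supp}\psi$ to $\{p<b\}$. We set

$$\psi(\tau)=(1+\tau)\psi,\qquad z_\tau=\alpha p+LL^*p.$$

The target lies in the domain of every power of $A$, hence in $C^\infty(\overline\Omega)$.

By the maximum principle $0\le L^*p\le b$. Thus (3.2) holds, $u=\eta=L^*p$, and $F<0$, $D=I$ a.e. Finite propagation speed gives $w_p=b$ on $[0,d_0]$, so $\sigma\ge d_0^2/4$. Extending $p$ by zero, we also have

$$b-\eta(s)\ge\int\psi\;\Gamma_s*(b-p)\,dx\ge c_\delta\,e^{-(d_0+\delta)^2/4s}$$

for every $\delta>0$ and small $s$. Hence $\sigma=d_0^2/4$.

Since $\|L\eta\|\le bT\|\psi\|$, formula (3.5) gives

$$\beta=b-2(G^{-1}L\eta,\psi)\ge b\big(1-2T\|\psi\|^2/\alpha\big)>0.$$

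For $\tau>0$ the layer is therefore $\chi_\tau=-\tau\beta\,\mathbf 1_{\{s<\sigma/\Lambda\}}$, and Theorem 2 yields

$$\|u_\tau-u-\tau q\|_{L^2(0,T)}\sim\frac{\beta d_0}{2}\,\frac{\tau}{\sqrt{\log(1/\tau)}},\qquad\tau\downarrow0.$$

The effect is also seen away from the final time. By (4.2), $\Lambda\pi_\tau/\tau\to\sigma\beta G^{-1}\psi$ as $\tau\downarrow0$. For $\zeta\in C_c^\infty(0,T)$, formulas (3.9) and (4.5) then give

$$\frac\Lambda\tau\,(R_\tau,\zeta)_H\ \longrightarrow\ \sigma\beta\,(L^*G^{-1}\psi,\zeta)_H.$$

The limit is nonzero for some $\zeta$, because $L^*G^{-1}\psi$ is continuous and equals $(G^{-1}\psi,\psi)>0$ at $s=0$. If $(q_\tau-q)/\tau$ converged in $\mathcal D'(0,T)$ as $\tau\downarrow0$, integration in $\tau$ would give $(R_\tau,\zeta)_H=O(\tau^2)$. Thus the second right-derivative does not exist as a distribution.

**Example 2**

Take case (II) with $X=\Omega$ and any $\alpha>0$. Let $p\in C_c^\infty(\Omega)$, with $0\le p\le b$ and $p=b$ on some ball. Consider the smooth targets $z_\tau=(1+\tau)(\alpha p+LL^*p)$.

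For $\tau\le0$ the solution of (3.1) is $p_\tau=(1+\tau)p$, $u_\tau=(1+\tau)L^*p$. Hence $\dot p=p$, and $R_\tau=0$ for $\tau\le0$. Theorem 3 gives

$$\|u_\tau-u-\tau q\|_H^2\sim\frac{b^2\tau^2}{4\log(1/\tau)}\int_\Omega d(x)^2\,dx,\qquad\tau\downarrow0.$$

**Example 3**

We compute the constant in Theorem 4(iii) for two domains.

Let $\Omega=(0,l)$. Every $w_g$ is even and $2l$-periodic, so $T_\psi\le l$. For $\psi(x)=x$ the sine coefficients have modulus $c/j$. Every smooth, even, $2l$-periodic function of mean zero is then of the form $w_g$, and $T_\psi=l$. Thus $l^2/4$ is the exact supremum of $\sigma$ over all single actuators and all targets.

Let $\Omega=(0,\pi)^2$ and $\psi=x_1x_2$; Theorems 1, 2 and 4 do not use the smoothness of $\partial\Omega$. The sine coefficients of $\psi$ have modulus $c/(jk)$. Hence every cosine series with frequencies among the numbers $\sqrt{j^2+k^2}$, $j,k\ge1$, and with rapidly decreasing coefficients is of the form $w_g$. Every large $t$ is within $O(t^{-1/2})$ of such a frequency: take $j=\lfloor t\rfloor-1$ and $k=\lfloor\sqrt{t^2-j^2}\rfloor$.

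Given $\delta>0$, choose such frequencies $\omega_m$ with $|\omega_m-\delta m|\le\delta/5$ for $m\ge m_0$. Put $\omega_m=\delta m$ for $0\le m<m_0$, and $\omega_{-m}=-\omega_m$. Kadets' theorem [15] states that $\{e^{i\omega_mr}\}$ is a Riesz basis of $L^2(-\pi/\delta,\pi/\delta)$ whenever $\sup_m|\omega_m/\delta-m|<1/4$.

Choose a nonzero real even function in this space that vanishes for $|r|<\pi/(2\delta)$ and whose coefficients with $|m|<m_0$ are zero. This is possible because the second requirement imposes only finitely many linear conditions. Convolving its series with a narrow even mollifier produces some $w_g\not\equiv0$ that vanishes on $[0,\pi/(4\delta)]$. Hence $T_\psi=\infty$. On the square, $\sigma$ is finite for each target but has no bound independent of the target.

## References

[1] M.L. Agranovsky, E.T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, J. Funct. Anal. 139 (1996), 383–414.

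[2] L. Ahlfors, M. Heins, Questions of regularity connected with the Phragmén–Lindelöf principle, Ann. of Math. 50 (1949), 341–346.

[3] C. Christof, G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, arXiv:1711.02720.

[4] N. von Daniels, Tikhonov regularization of control-constrained optimal control problems, arXiv:1704.05797.

[5] P.L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.

[6] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977), 615–631.

[7] Y. Kannai, Off diagonal short time asymptotics for fundamental solutions of diffusion equations, Comm. Partial Differential Equations 2 (1977), 781–830.

[8] K. Malanowski, Sensitivity analysis for parametric optimal control of semilinear parabolic equations, J. Convex Anal. 9 (2002), 543–561.

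[9] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, J. Funct. Anal. 22 (1976), 130–185.

[10] L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, J. Differential Equations 204 (2004), 202–226.

[11] J. Sokołowski, Differential stability of solutions to constrained optimization problems, INRIA, Rapport de Recherche No. 312, 1984.

[12] F. Tröltzsch, D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, arXiv:1705.03191.

[13] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2003), 805–841.

[14] S.R.S. Varadhan, On the behavior of the fundamental solution of the heat equation with variable coefficients, Comm. Pure Appl. Math. 20 (1967), 431–455.

[15] R.M. Young, An Introduction to Nonharmonic Fourier Series, Academic Press, New York, 1980.
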